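# Nearly Linear-Time Partial Permutation Synchronization up to the Sharp Spectral Corruption Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial permutation synchronization (PPS) groups the keypoints of many images into tracks, given corrupted pairwise matches. Suppose that the true matches of each track form a graph with normalized spectral gap at least $\lambda$. Suppose also that at each keypoint an adversary deletes and inserts matches numbering at most $\alpha$ and $\beta$ times its true matches. For fixed, known parameters with $\alpha+\beta<\lambda/2$, we give a randomized algorithm that recovers all tracks exactly, with high probability, in nearly linear time and linear memory. The number and lengths of the tracks are arbitrary and unknown, and no short cycles are needed. When $\alpha+\beta>\lambda/2$, recovery is impossible in general. The guarantee is also local: tracks that meet the conditions are kept intact and separated from one another, however the remaining data are corrupted. The constant in the running time depends on $\lambda,\alpha,\beta$ and is very large, so the result is theoretical.

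## 1. Introduction

In multi-image matching, every keypoint of every image is a view of some 3D point. The views of one point form a *track*. A feature matcher proposes matches for some pairs of images, and PPS asks to reconstruct the tracks from these proposals.

Li, Shi and Lerman [12] single out three obstacles. Errors may concentrate in some parts of the data. The number $m$ of tracks is so large that one cannot afford to store a vector for each. Finally, partial visibility makes the problem uneven. Their MatchFAME algorithm handles these obstacles well in experiments. Their theorem covers only its first stage, which labels pairs of images as clean or corrupted. It needs each edge of the viewing graph to lie in 3-cycles, and it allows only an $O(1/m)$ fraction of these cycles to contain another corrupted edge.

This raises the question of how much robustness a fast, low-memory method must give up. We show that, for tracks with a constant spectral gap and worst-case errors counted per keypoint, it need give up none.

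### 1.1. Related Works

Spectral methods [16], the MatchLift relaxation [6] and projected power iterations [5, 8] have guarantees under random corruption. The recent analysis of Huroyan and Lerman [8] covers partial permutations when all images see the same points. Cycle-edge message passing [11], which underlies [12], allows adversarial corruption but relies on short cycles.

For full permutations, Huang and Guibas [7] proved that a semidefinite program (SDP) is exact, roughly when each point has fewer wrong matches than a quarter of the algebraic connectivity of the viewing graph. On regular graphs this is our condition with $\alpha=\beta$, so the threshold in that case is theirs. Lindsey and Shi [13] solve an entropy-regularized SDP for PPS at nearly linear cost per iteration. Their recovery theorems assume uncorrupted data.

We treat PPS as graph clustering. Consider a graph partitioned into clusters, and the ratio of the largest external degree to the smallest internal algebraic connectivity. Ling and Strohmer [14] recover the partition by an SDP when this ratio is below $1/4$. Boedihardjo, Deng and Strohmer [4] show that a ratio below $1/2$ certifies the minimum ratio cut, and that $1/2$ is optimal. Their algorithmic guarantee needs an inverse-logarithmic ratio.

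Two works allow an arbitrary graph outside the clusters. Larsen, Nelson, Nguyen and Thorup [10] find all clusters approximately in polynomial time. Kapralov and Kochetkova [9] answer same-cluster queries in sublinear time, apart from a small set of vertices. Both need the boundary to be below a small constant. They bound it on average, whereas we bound it at each vertex, and they admit fewer outside vertices into each output cluster. Their results are therefore not contained in ours. We know of no earlier algorithm that is exact up to the ratio $1/2$ in nearly linear time for an unbounded number of clusters of arbitrary sizes.

Several of our tools have precedents. Clipped reaction-diffusion steps resemble graph Allen–Cahn methods [3]. Peeling is familiar from expander decoding [17] and from [10]. Our reweighting is a sketched matrix multiplicative weights method [1], capped in the manner of [2]. Suppressing vertices on which a spectral embedding concentrates appears in [9, 15].

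### 1.2. Contributions of This Work

For fixed $\lambda,\alpha,\beta$ as in the abstract, the contributions are as follows.

- We propose MatchSEAL, which solves PPS exactly with high probability when $\alpha+\beta<\lambda/2$. For $M$ keypoints and $N$ observed matches it uses $O(M+N\log^6M)$ time and $O(M+N)$ memory. Neither the condition nor the cost involves $m$.
- The guarantee holds track by track, and also for parts of tracks. It follows from a clustering theorem that makes no assumption on the input graph.
- When $\alpha+\beta>\lambda/2$, two different ground truths can produce the same data.

## 2. Partial Permutation Synchronization

Let $G=([n],E)$ be the viewing graph. Image $i$ has $m_i$ keypoints, and $M=\sum_i m_i\ge2$. An unknown $m_i\times m$ partial permutation $\boldsymbol P_i^*$ assigns each of these keypoints to one 3D point. For $ij\in E$ we observe a partial permutation $\boldsymbol X_{ij}$, which is a corrupted version of $\boldsymbol P_i^*\boldsymbol P_j^{*\top}$. We assume that every 3D point is seen at least once. Finding the partition of the keypoints into tracks is then the same as finding the $\boldsymbol P_i^*$ up to a common permutation of columns.

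The *match graph* $\Gamma$ has the keypoints as vertices and the $N$ observed matches as edges. Isolated keypoints receive their own labels and are discarded. Let $V$ be the remaining vertex set, $d_a$ the degree of $a$ in $\Gamma$, and $\operatorname{vol}(S)=\sum_{a\in S}d_a$.

We count errors per keypoint, so every matrix $\boldsymbol X_{ij}$ may be corrupted. Replacing a correct match by a wrong one counts as one deletion and one insertion.

## 3. Proposed Method

The method takes $\Gamma$ and two parameters with $0<2\eta<\gamma\le1$. It looks for *clusters*: sets with internal spectral gap at least $\gamma$, in which each vertex has at most an $\eta$ fraction of its neighbors outside. Section 4 gives the formal definition. Put
$$\Delta=\gamma-2\eta,\qquad \delta_0=\eta\Delta/32 .$$
Unless stated otherwise, constants depend only on $\gamma$ and $\eta$.

### 3.1. Notation

Every subroutine acts on the subgraph induced by a set $R\subseteq V$. We write $a\sim b$ for adjacency within $R$, but $d_a$ always denotes the degree in $\Gamma$.

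Norms and adjoints refer to $\langle x,y\rangle=\sum_{a\in R}d_ax_ay_a$. We write $\|x\|_S=\|x1_S\|$, $\|x\|_1=\sum_ad_a|x_a|$ and $\operatorname{avg}_Sx=\langle x,1_S\rangle/\operatorname{vol}(S)$. The Laplacian
$$(Lx)_a=d_a^{-1}\sum_{b\sim a}(x_a-x_b)$$
satisfies $0\preceq L\preceq2I$. The operator $L_T$ is defined in the same way using only the edges inside $T$. The map $\operatorname{clip}$ projects each coordinate onto $[0,1]$.

Functions also act as diagonal operators. The entries of a self-adjoint operator $Y$ are defined by $(Yx)_a=\sum_bY_{ab}d_bx_b$, so that $\operatorname{Tr}Y=\sum_ad_aY_{aa}$. A standard Gaussian vector $g$ has independent coordinates $g_a\sim\mathcal N(0,1/d_a)$. For self-adjoint $\Phi$ we then have $\mathbb E(\Phi g)_a(\Phi g)_b=(\Phi^2)_{ab}$.

### 3.2. Cutting Without Splitting Clusters

We use four deterministic operations.

**Clean$(x)$**, for $x\in[0,1]^R$. Set $\kappa=\gamma/2+\Delta/4$ and repeat
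$$x\leftarrow\operatorname{clip}\big(x-\tfrac12(Lx-\gamma x+\kappa)\big)\tag{1}$$
for $O(\log M)$ steps. Return $\{a:x_a=1\}$.

**Cover$(h,\delta,F)$**, for $h\in[0,F]^R$ and $0<\delta\le1\le F$. Let $W=I-L/2$, and let $t$ be the least integer with $(1-\eta)^t\le\delta_0\sqrt{\delta/F}$. Return
$$\operatorname{Clean}\Big(\min\Big\{1,\frac{W^th}{(1-\eta)^t\delta}\Big\}\Big).$$

**Core$(S)$**, for $S\subseteq R$. Repeatedly delete from $S$ any vertex $a$ with more than $\eta d_a$ neighbors in $R\setminus S$. Return what remains.

**Seal$(S)$** returns
$$\big(R\setminus\operatorname{Core}(R\setminus\operatorname{Core}(S))\big)\cap\operatorname{Cover}(1_S,\tfrac12,1).$$

A sealed set never splits a cluster (Lemma 3). We can therefore try many random sets, since failed attempts do no harm.

### 3.3. A Local Inconsistency Measure

Weights $(\nu,\omega)$ are *admissible* if $\nu\ge0$ and $0\le\omega_{ab}\le\nu_a$ for every ordered pair $a\sim b$. They define a self-adjoint operator $H$ and a vector field $f$ by
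$$\langle y,Hy\rangle=\sum_a\Big(\sum_{b\sim a}\omega_{ab}\,y_a(y_a-y_b)-2\eta\,\nu_ad_ay_a^2\Big),\tag{2}$$
$$f(x)_a=d_a^{-1}\sum_{b\sim a}\omega_{ab}(x_a-x_b)+\eta\,\nu_a(1-2x_a).\tag{3}$$
Note that $\|H\|\le3\max\nu$, and that $|f(x)_a|\le2\max\nu$ for $x\in[0,1]^R$.

A small step along $-f$ reduces the error on a cluster whenever $H$ is positive on that error (Lemma 4). We thus want weights for which $H$ has few small eigenvalues. To find them, we measure the inconsistency of a covariance $Y\succeq0$ at the vertex $a$ by
$$v(Y)_a=\Big(d_a^{-1}\sum_{b\sim a}(Y_{aa}-Y_{ab})_+-2\eta Y_{aa}\Big)_+ .\tag{4}$$

### 3.4. The Reweight Algorithm

Algorithm 1 targets clusters of volume at least $s$. It builds admissible weights, together with a diagonal penalty $D$ for regions that reweighting cannot control. A function $h$ records where this penalty may have hit a cluster. The outputs are the weights, a noise operator $B$ that covers the remaining small eigenvalues, and a small exceptional set $Z$.

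Given $q\ge2$, let $\Lambda\ge2$ and $K'$ be large integers, fixed in Lemma 5. Put
$$\delta=\frac{\delta_0^2}{12q},\quad K=\frac{1728}{\Delta\delta},\quad\theta=\frac1{36\Lambda^2},\quad\varepsilon=\frac{\Delta}{8\Lambda},\quad C_1=4(216\Lambda+1),\quad\ell=\lceil\ln M\rceil .$$

> **Algorithm 1: Reweight$(R,s,q)$**
>
> Start from $A=\ell I$ and repeat the following pass.
>
> 1. Let $Y=(I+e^A)^{-1}$, which is never formed. Let $\Phi$ be a polynomial in $A$ with $(1-\varepsilon/3)Y\preceq\Phi^2\preceq(1+\varepsilon/3)Y$. Let $\tilde Y$ be the empirical second moment of $O(\varepsilon^{-2}\log M)$ fresh samples of $\Phi g$. Put $\rho=\operatorname{Tr}\tilde Y/\operatorname{vol}(R)$.
> 2. If $\rho\le K/s$ and $2\ell/\theta$ shifts have already been made, leave the loop. If $\rho\le K/s$ and fewer have been made, *shift*: $A\leftarrow A-\theta I$.
> 3. If $\rho>K/s$, put $\hat Y=\tilde Y/\rho$, $r_a=\hat Y_{aa}$, $S=\{a:r_a>\Lambda\}$ and $\sigma=\operatorname{avg}_R(r1_S)$. Define $(\nu',\omega',D',h')$ by the first case that applies. Unspecified quantities are zero.
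>    - **Case I:** $\operatorname{avg}_Rv(\hat Y)\ge1/\Lambda$. Set $\nu'_a=\Lambda\,1[v(\hat Y)_a>0]$ and $\omega'_{ab}=\nu'_a\,1[\hat Y_{aa}>\hat Y_{ab}]$.
>    - **Case II:** $\sigma\ge1/\Lambda$. Set $D'=h'=1_S/\sigma$.
>    - **Case III:** otherwise. Let $Y^\circ$ be $\hat Y$ with the rows and columns in $S$ set to zero. Set $D'=2\cdot1[r\ge\frac12]$ and $h'=2\cdot1_S+(8/\Delta)v(Y^\circ)$.
>
>    Then *update*: $A\leftarrow A+\theta(H'+D')$, where $H'$ is the operator (2) for $(\nu',\omega')$. Abort if this makes more than $72\ell/\theta$ updates.
>
> Let $(\nu,\omega,D,h)$ be $\theta/\ell$ times the sum of $(\nu',\omega',D',h')$ over all updates. Using the final $\tilde Y$ and $\Phi$, put $S_*=\{a:\tilde Y_{aa}>K'/s\}$.
>
> **Output:** $(\nu,\omega)$, the operator $B=1_{R\setminus S_*}\Phi$, and
> $$Z=\operatorname{Cover}\big(h,\tfrac\delta3,\tfrac{1296\Lambda}{\Delta}\big)\cup\operatorname{Cover}\big(1_{S_*},\tfrac{\delta}{12C_1},1\big).$$

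### 3.5. MatchSEAL

Given the output of Reweight and a step size $\tau$, a *trial* starts from $x_0=0$ and runs the noisy projected iteration
$$x_{i+1}=\operatorname{clip}\big(x_i-\tau f(x_i)+\tau\sqrt s\,Bg_i\big)\tag{5}$$
for $n_\tau=\lceil\ln(1/\delta)/(2\tau)\rceil$ steps. The $g_i$ are independent standard Gaussian vectors. The number of steps does not depend on the size of the graph.

The procedure $\operatorname{Split}(R,s,q,\tau)$ calls $\operatorname{Reweight}(R,s,q)$, and does nothing more if that call aborts. Otherwise it refines the current partition by $\operatorname{Seal}(Z)$. It also refines it by $\operatorname{Seal}(\operatorname{Clean}(x))$ for the results $x$ of $O(\log M)$ independent trials.

> **Algorithm 2: MatchSEAL**
>
> Start from the partition $\{V\}$. The constants $Q,\tau_1,\tau_2$ are fixed in §A.5.
>
> 1. Repeat $\lceil\log_2(2N)\rceil$ rounds. In each round, for every class $R$ present at its start and every $s\in\{1,2,4,\dots\}$ with $s\le\operatorname{vol}(R)$, call $\operatorname{Split}(R,s,2,\tau_1)$.
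> 2. For every class $R$ produced by step 1, call $\operatorname{Split}(R,\operatorname{vol}(R)/Q,Q,\tau_2)$.
>
> **Output:** one label for each class.

### 3.6. Time and Space Complexity

We count real arithmetic operations and Gaussian samples at unit cost.

The operator $A$ is supported on the diagonal and the edges of $R$, and $\|A\|=O(\log M)$. The function $(1+e^z)^{-1/2}$ is analytic and bounded by $1$ on the strip $|\operatorname{Im}z|\le1$. It is at least $M^{-O(1)}$ on the spectrum of $A$. Chebyshev approximation [18, Theorem 8.2] therefore gives $\Phi$ of degree $O(\log^2M)$. Applying it takes $O(\operatorname{vol}(R)\log^2M)$ time and a constant number of vectors.

Only the diagonal and edge entries of $\tilde Y$ are needed, and they are accumulated one sample at a time. There are $O(\log M)$ passes, so Reweight takes $O(\operatorname{vol}(R)\log^4M)$ time. This dominates the rest of Split. Summing over disjoint classes, $O(\log M)$ scales and $O(\log M)$ rounds gives $O(M+N\log^6M)$ time. The sets are used one at a time, so the memory is $O(M+N)$.

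## 4. Theoretical Guarantees for MatchSEAL

**Definitions:** The first definition concerns only the observed graph.

**Definition 1.** A nonempty set $T\subseteq V$ is a *cluster* if

1. each $a\in T$ has at most $\eta d_a$ neighbors outside $T$, and
2. every $x\in\mathbb R^T$ satisfies $\sum_{\text{edges }ab\subseteq T}(x_a-x_b)^2\ge\gamma\|x-\operatorname{avg}_Tx\|_T^2$.

For a subset $T$ of a track, let $G_T$ be the graph of its true matches. It is a copy of the subgraph of $G$ induced by the images of $T$. Let $d^*_a$ denote the degrees in $G_T$.

**Definition 2.** A nonempty subset $T$ of a track is *$(\lambda,\alpha,\beta)$-reliable* if

1. $G_T$ has no isolated vertices, and the second smallest eigenvalue of its normalized Laplacian is at least $\lambda$, and
2. at each $a\in T$, at most $\alpha d_a^*$ edges of $G_T$ are missing from $\Gamma$, and at most $\beta d_a^*$ edges of $\Gamma$ leave $T$.

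**Formulation of the Main Theorems:**

**Theorem 1.** Fix $0<2\eta<\gamma\le1$. There is a constant $Q$ such that, on every graph $\Gamma$, MatchSEAL runs in $O(M+N\log^6M)$ time and $O(M+N)$ memory, and

(a) every cluster is contained in one output class.

Moreover, with probability at least $1-1/M$,

(b) any two disjoint clusters lie in different classes, and

(c) for every cluster $T$, the class containing $T$ has volume at most $Q\operatorname{vol}(T)$.

**Theorem 2.** Fix $\lambda\in(0,1]$, $\alpha\ge0$ and $\beta>0$ with $\alpha+\beta<\lambda/2$. Run MatchSEAL with
$$\gamma=\frac{\lambda-2\alpha}{1-\alpha+\beta},\qquad\eta=\frac{\beta}{1-\alpha+\beta}.$$
With probability at least $1-1/M$, any two keypoints that belong to reliable sets receive the same label if some reliable set contains both, and different labels if their tracks differ. In particular, if every track is reliable, then all $\boldsymbol P_i^*$ are recovered exactly, up to a common permutation of columns.

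The case $\beta=0$ follows by increasing $\beta$ slightly.

**Theorem 3.** Let $\lambda\in(0,1]$ and $\alpha,\beta\ge0$ satisfy $\alpha+\beta>\lambda/2$. There are arbitrarily large PPS inputs that arise from two different partitions into tracks, with every track $(\lambda,\alpha,\beta)$-reliable in both. Hence every algorithm fails with probability at least $1/2$ on one of the two ground truths.

Theorem 2 requires good connectivity only within each track. The viewing graph as a whole may have a tiny spectral gap. For example, a track whose images are all compared with one another satisfies the connectivity condition with $\lambda=1$, so it tolerates any fixed $\alpha=\beta<1/4$. If some images are entirely corrupted, the theorem can be applied to the tracks with those images removed.

## 5. Conclusion

For tracks with a constant spectral gap, PPS can be solved up to the threshold $\alpha+\beta=\lambda/2$ in nearly linear time and linear memory. The guarantee for a reliable track is unaffected by the quality of the other tracks.

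The result has limitations. The constants supplied by the proof are enormous, and they deteriorate as $\alpha+\beta$ approaches $\lambda/2$. We report no experiments and make no claim of practical speed. The parameters must be given to the algorithm. Keypoints outside all reliable sets are controlled only through Theorem 1(c), so one of them may share a label with another keypoint of its image. It remains open whether the running time can be made polynomial in $1/(\lambda-2\alpha-2\beta)$ while staying nearly linear in the input size.

## References

[1] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *J. ACM*, 2016.

[2] B. Barak, M. Hardt and S. Kale. The uniform hardcore lemma via approximate Bregman projections. *SODA*, 2009.

[3] A. Bertozzi and A. Flenner. Diffuse interface models on graphs for classification of high dimensional data. *Multiscale Model. Simul.*, 2012.

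[4] M. Boedihardjo, S. Deng and T. Strohmer. A performance guarantee for spectral clustering. arXiv:2007.05627.

[5] Y. Chen and E. Candès. The projected power method: an efficient algorithm for joint alignment from pairwise differences. *Comm. Pure Appl. Math.*, 2018.

[6] Y. Chen, L. Guibas and Q. Huang. Near-optimal joint object matching via convex relaxation. *ICML*, 2014.

[7] Q. Huang and L. Guibas. Consistent shape maps via semidefinite programming. *Comput. Graph. Forum*, 2013.

[8] V. Huroyan and G. Lerman. Recovery theory for projected power iterations in permutation synchronization. arXiv:2609.09502.

[9] M. Kapralov and E. Kochetkova. Sublinear time clustering: taming random walks in arbitrary noise. arXiv:2612.37239.

[10] K. G. Larsen, J. Nelson, H. L. Nguyen and M. Thorup. Heavy hitters via cluster-preserving clustering. arXiv:1604.01357.

[11] G. Lerman and Y. Shi. Robust group synchronization via cycle-edge message passing. arXiv:1912.11347.

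[12] S. Li, Y. Shi and G. Lerman. Fast, accurate and memory-efficient partial permutation synchronization. *CVPR*, 2022. arXiv:2203.16505.

[13] M. Lindsey and Y. Shi. Fast entropy-regularized SDP relaxations for permutation synchronization. arXiv:2506.20191.

[14] S. Ling and T. Strohmer. Certifying global optimality of graph cuts via semidefinite relaxation. arXiv:1806.11429.

[15] L. Orecchia and N. Vishnoi. Towards an SDP-based approach to spectral methods. arXiv:1010.4108.

[16] D. Pachauri, R. Kondor and V. Singh. Solving the multi-way matching problem by permutation synchronization. *NeurIPS*, 2013.

[17] M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Inform. Theory*, 1996.

[18] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

---

# Supplemental Material

## A. Proof of Theorem 1

Lemmas 1–3 analyze the deterministic operations. Lemmas 4 and 5 show that every large error on a cluster is reduced either by the drift in (5) or by a suitable value of the noise. Lemma 6 deduces that a trial succeeds with constant probability. In §§A.1–A.4, all clusters are assumed to lie in $R$.

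### A.1. Guarantees for Clean, Cover and Seal

**Lemma 1.** Let $x\in[0,1]^R$ and $S=\operatorname{Clean}(x)$. Then $\operatorname{vol}(S)\le(8/\Delta)\|x\|_1$. For every cluster $T$:

- if $\|1-x\|_T^2\le\delta_0^2\operatorname{vol}(T)$, then $T\subseteq S$;
- if $\|x\|_T^2\le\delta_0^2\operatorname{vol}(T)$, then $T\cap S=\emptyset$.

*Proof.* Iteration (1) is projected gradient descent with step $1/2$ for
$$\mathcal E(x)=\tfrac12\langle x,Lx\rangle-\tfrac\gamma2\|x\|^2+\kappa\langle1,x\rangle .$$
The Hessian is at most $2I$, so $\mathcal E$ never increases. On $[0,1]^R$ we have $(\Delta/4)\|x\|_1\le\mathcal E(x)\le2\|x\|_1$. This gives the volume bound.

Let $y=1-x$ in the first case and $y=x$ in the second. One step replaces $y$ by
$$y^+=\operatorname{clip}\big(y-\tfrac12(Ly-\gamma y+\kappa')\big),$$
where $\kappa'=\gamma-\kappa$ or $\kappa'=\kappa$, respectively. In both cases $\kappa'\ge\eta+\Delta/4$. For $a\in T$ we have $(Ly)_a\ge(L_Ty)_a-\eta(1-y_a)$. Hence, on $T$,
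$$0\le y^+\le(Jy-\Delta/8)_+,\qquad J=I-\tfrac12L_T+\tfrac12(\gamma-\eta)I .$$

Let $\Pi$ be the projection onto the constant functions on $T$. By Definition 1, $J=J_0+(\gamma/2)\Pi$ with $\|J_0\|\le1-\eta/2$. In particular $\|J\|\le2$. The support $O$ of $y^+$ in $T$ therefore satisfies
$$\sqrt{\operatorname{vol}(O)}\le16\|y\|_T/\Delta\le(\eta/2)\sqrt{\operatorname{vol}(T)}.\tag{6}$$
It follows that
$$\|y^+\|_T\le\|Jy\|_O\le\Big(1-\frac\eta2+\frac\gamma2\sqrt{\frac{\operatorname{vol}(O)}{\operatorname{vol}(T)}}\Big)\|y\|_T\le\Big(1-\frac\eta4\Big)\|y\|_T .$$
So the hypothesis persists, and $\|y\|_T<\Delta/16$ after $O(\log M)$ steps. From then on the first inequality in (6) forces $O=\emptyset$. ∎

**Lemma 2.** The set $\operatorname{Cover}(h,\delta,F)$ contains every cluster $T$ with $\operatorname{avg}_Th\ge\delta$. Its volume is at most $C\delta^{-3/2}F^{1/2}\|h\|_1$, where $C=16/(\Delta\delta_0)$.

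*Proof.* Let $x$ be the vector passed to Clean. The operator $W$ preserves the 1-norm of nonnegative vectors, and $(1-\eta)^t\ge\frac12\delta_0\sqrt{\delta/F}$. The volume bound thus follows from Lemma 1.

Put $W_T=I-L_T/2$. On $T$, the matrices of $W$ and $W_T$ agree off the diagonal. Their diagonal coefficients differ by at most $\eta/2$, and those of $W_T$ are at least $1/2$. Hence $W^th\ge(1-\eta)^tW_T^th$ on $T$.

Write $\bar h=\operatorname{avg}_Th\ge\delta$. Then $x\ge\min\{1,W_T^th/\bar h\}$ on $T$. Also $\|h-\bar h\|_T^2\le F\bar h\operatorname{vol}(T)$, and $W_T$ contracts functions of mean zero by the factor $1-\gamma/2\le1-\eta$. Therefore
$$\|1-x\|_T\le(1-\eta)^t\sqrt{F\operatorname{vol}(T)/\bar h}\le\delta_0\sqrt{\operatorname{vol}(T)},$$
and Lemma 1 applies. ∎

**Lemma 3.** Let $S\subseteq R$. Every cluster $T$ is either contained in $\operatorname{Seal}(S)$ or disjoint from it. The former holds if $T\subseteq S$, and the latter if $T\cap S=\emptyset$. Moreover, $\operatorname{vol}(\operatorname{Seal}(S))\le C_0\operatorname{vol}(S)$ for a constant $C_0\ge2$.

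*Proof.* We use two properties of Core. First, if its input contains $T$, then so does its output, because no vertex of $T$ can be the first to be deleted. Second, suppose that its output $O$ contains a fraction $z>0$ of the volume of $T$. Counting the edges between $O\cap T$ and $T\setminus O$ gives $\gamma z(1-z)\le\eta z$. Hence $z\ge1-\eta/\gamma>1/2$.

If $\operatorname{Core}(S)$ misses $T$, the first property gives $T\subseteq\operatorname{Core}(R\setminus\operatorname{Core}(S))$. So $T$ misses $\operatorname{Seal}(S)$.

Otherwise $\operatorname{Core}(S)$ contains more than half of the volume of $T$. By the second property, $\operatorname{Core}(R\setminus\operatorname{Core}(S))$ then misses $T$. By Lemma 2, $T\subseteq\operatorname{Cover}(1_S,\frac12,1)$. So $T\subseteq\operatorname{Seal}(S)$.

The first alternative occurs when $T\cap S=\emptyset$, and the second when $T\subseteq S$. The volume bound comes from Lemma 2. ∎

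### A.2. Lower Bound for the Drift

**Lemma 4.** Let $(\nu,\omega)$ be admissible and $x\in[0,1]^R$. Let $U$ be a union of disjoint clusters, and let $u:U\to\{0,1\}$ be constant on each of them. Put $y=x-u$ on $U$ and $y=0$ elsewhere. Then
$$\langle y,f(x)\rangle\ge\langle y,Hy\rangle .$$
The same holds for $U=R$ and $u=0$.

*Proof.* For $a\in U$ and $b\sim a$,
$$y_a(y_a-y_b)-y_a(x_a-x_b)=y_a\big((x_b-y_b)-u_a\big).$$
This vanishes when $b$ is in the cluster of $a$. It vanishes for all $b$ when $U=R$ and $u=0$. For the at most $\eta d_a$ other neighbors it is at most $|y_a|$, because $x_b-y_b\in[0,1]$. Therefore
$$\sum_{b\sim a}\omega_{ab}y_a(y_a-y_b)\le\sum_{b\sim a}\omega_{ab}y_a(x_a-x_b)+\eta\nu_ad_a|y_a| .$$
For both values of $u_a$ we have $|y_a|=2y_a^2+y_a(1-2x_a)$. Substitute this identity and sum over $a\in U$. ∎

### A.3. Guarantees for Reweight

Bernstein's inequality for products of Gaussians, together with the bounds on $\Phi^2$, shows that each pass of Algorithm 1 satisfies
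$$|\tilde Y_{ab}-Y_{ab}|\le\varepsilon\sqrt{Y_{aa}Y_{bb}}\qquad\text{for all }a,b\in R\tag{7}$$
with probability at least $1-M^{-c}$. Any fixed $c$ is achieved by adjusting the number of samples. Under (7), the diagonal entries of $Y$ and $\tilde Y$ are within a factor $2$ of each other.

**Lemma 5.** For each $q\ge2$ there are $\Lambda$, $K'$ and $C_*$, depending only on $\gamma,\eta,q$, with the following property. Suppose that $0<s\le\operatorname{vol}(R)$ and that (7) holds in every pass. Then Algorithm 1 does not abort, its weights are admissible, and

(a) $\max\nu\le C_*$, $\|B\|\le2$, and $\mathbb E(Bg)_a^2\le C_*/s$ for all $a$;

(b) $\operatorname{vol}(Z)\le\operatorname{vol}(R)/(qC_0)$;

(c) if $U$ is a union of disjoint clusters, each of volume at least $s$ and not contained in $Z$, then every $y\in[-1,1]^R$ supported on $U$ satisfies
$$\langle y,Hy\rangle+C_*\|B^*y\|^2\ge\|y\|^2-\delta\operatorname{vol}(U).$$

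*Proof.* **Step 1: every update makes progress.** In each of the three cases, $\|H'+D'\|\le3\Lambda$ and
$$\operatorname{Tr}\big((H'+D')\hat Y\big)\ge\operatorname{vol}(R)=\operatorname{Tr}\hat Y .$$
Indeed, in Case I the left side equals $\Lambda\|v(\hat Y)\|_1$. In Case II it equals $\operatorname{vol}(R)$. In Case III we use $\operatorname{avg}_Rr=1$ and $\operatorname{avg}_R(r1[r<\frac12])\le\frac12$.

By (2) and (7), $|\operatorname{Tr}((H'+D')(\tilde Y-Y))|\le3\Lambda\varepsilon\operatorname{Tr}Y$. Consequently
$$\operatorname{Tr}\big((H'+D')Y\big)\ge(1-4\Lambda\varepsilon)\operatorname{Tr}Y\ge\tfrac12\operatorname{Tr}Y.\tag{8}$$

**Step 2: the function $h'$ accounts for the penalty on clusters.** We claim that each update satisfies
$$0\le h'\le\frac{18\Lambda}{\Delta},\qquad\operatorname{avg}_Rh'\le\frac{18}{\Delta\Lambda},\qquad\operatorname{avg}_TD'\le\frac8{\Delta K}+\operatorname{avg}_Th'\tag{9}$$
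for every cluster $T$ with $\operatorname{vol}(T)\ge s$. Case I is trivial. Case II follows from $\sigma\ge1/\Lambda$ and $\operatorname{avg}_R1_S\le\sigma/\Lambda$.

In Case III we have $\operatorname{avg}_R1_S\le\Lambda^{-2}$. All entries of $Y^\circ$ are at most $\Lambda$ in absolute value, so $v(Y^\circ)\le2\Lambda$. The function $v(Y^\circ)$ vanishes on $S$, and elsewhere
$$v(Y^\circ)_a\le v(\hat Y)_a+\Lambda\,|\{b\in S:b\sim a\}|/d_a .$$
Since Case I does not apply, $\operatorname{avg}_Rv(Y^\circ)\le2/\Lambda$. The first two bounds in (9) follow.

For the third, put $r^\circ=r1_{R\setminus S}$. The operator $Y^\circ$ is positive semidefinite, so it is the second moment of a random vector. Apply Definition 1 to that vector and then use (4):
$$\gamma\Big(\langle r^\circ,1_T\rangle-\frac{\langle1_T,Y^\circ1_T\rangle}{\operatorname{vol}(T)}\Big)\le\sum_{a\in T}\sum_{b\in T,\,b\sim a}(Y^\circ_{aa}-Y^\circ_{ab})\le\langle2\eta r^\circ+v(Y^\circ),1_T\rangle .$$
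By $Y\preceq I$, (7) and the Cauchy–Schwarz inequality,
$$\langle1_T,Y^\circ1_T\rangle\le\frac1\rho\Big(\operatorname{vol}(T)+\varepsilon\Big(\sum_{a\in T\setminus S}d_a\sqrt{Y_{aa}}\Big)^2\Big)\le\operatorname{vol}(T)\Big(\frac1\rho+2\varepsilon\langle r^\circ,1_T\rangle\Big).$$
Now $\gamma\le1$, $2\varepsilon\le\Delta/2$ and $\rho\operatorname{vol}(T)>K$. Combining the last two displays gives
$$\tfrac\Delta2\operatorname{avg}_Tr^\circ\le\tfrac1K+\operatorname{avg}_Tv(Y^\circ).$$
Since $D'\le2\cdot1_S+4r^\circ$, this proves (9).

**Step 3: there are few updates.** Let $\Psi(A)=\ln\det(I+e^{-A})\ge0$. For self-adjoint $A'$ with $\|A'\|\le1$,
$$\Psi(A+A')\le\Psi(A)-\operatorname{Tr}(A'Y)+\|A'\|^2\operatorname{Tr}Y.\tag{10}$$
To see this, recall the Golden–Thompson inequality $\operatorname{Tr}e^{A_1+A_2}\le\operatorname{Tr}(e^{A_1}e^{A_2})$ for self-adjoint $A_1,A_2$. For any operator $X$, the number $\det(I+X)$ is the trace of the action of $X$ on the exterior algebra. Applying the inequality there gives
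$$\det(I+e^{-A-A'})\le\det(I+e^{-A}e^{-A'})=\det(I+e^{-A})\det\big(I+Y^{1/2}(e^{-A'}-I)Y^{1/2}\big).$$
Then (10) follows from $\ln(1+t)\le t$, and from $e^{-t}-1\le-t+t^2$ for $|t|\le1$.

Put $k=K\operatorname{vol}(R)/s\ge1$. Initially $\Psi\le Me^{-\ell}\le1$. At a shift, $\operatorname{Tr}Y\le2k$, so $\Psi$ rises by at most $4\theta k$. At an update, $\operatorname{Tr}Y\ge k/2$. By (8) and (10), $\Psi$ then falls by at least
$$(\theta/2-9\Lambda^2\theta^2)\operatorname{Tr}Y\ge\theta k/8 .$$
There are at most $2\ell/\theta$ shifts. After $j$ updates we thus have $j\theta k/8\le1+8\ell k$, so $j\le72\ell/\theta$. Hence the algorithm does not abort.

Sums of admissible weights are admissible, and $\max\nu\le72\Lambda$. Summing (9) gives
$$h\le\frac{1296\Lambda}{\Delta},\qquad\operatorname{avg}_Rh\le\frac{1296}{\Delta\Lambda},\qquad\operatorname{avg}_TD\le\frac\delta3+\operatorname{avg}_Th.\tag{11}$$

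**Step 4: the output.** We have $\|\Phi\|^2\le2$. For $a\notin S_*$ we also have $(\Phi^2)_{aa}\le4\tilde Y_{aa}\le4K'/s$. This proves (a) with $C_*=\max\{2C_1,4K'\}$.

In the last pass $\rho\le K/s$, so $\operatorname{avg}_R1_{S_*}\le K/K'$. By Lemma 2 and (11), the first part of $Z$ has volume $O(\delta^{-3/2}\Lambda^{-1/2})\operatorname{vol}(R)$. The second has volume $O((C_1/\delta)^{3/2}K/K')\operatorname{vol}(R)$. Choosing first $\Lambda$ and then $K'$ large enough proves (b).

At the end of the loop, $A=\ell(H+D-I)$. On the eigenvectors of $H+D$ with eigenvalue below $1$, the operator $Y$ is at least $1/2$, so $\Phi^2$ is at least $1/4$. Since $H+D\succeq-216\Lambda I$, we obtain
$$H+D+C_1\Phi^2\succeq I.\tag{12}$$

Let $U$ and $y$ be as in (c). No cluster $T$ of the union is contained in $Z$. Lemma 2 therefore gives $\operatorname{avg}_Th<\delta/3$ and $\operatorname{avg}_T1_{S_*}<\delta/(12C_1)$. By (11), $\langle y,Dy\rangle\le\frac23\delta\operatorname{vol}(U)$. Moreover,
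$$C_1\|\Phi y\|^2\le2C_1\|B^*y\|^2+4C_1\|y1_{S_*}\|^2\le C_*\|B^*y\|^2+\tfrac13\delta\operatorname{vol}(U).$$
Inserting these two bounds in (12) proves (c). ∎

### A.4. Success Probability of a Trial

**Lemma 6.** For each $q\ge2$ there are $\tau_0>0$ and $C_2$, and for each $\tau\in(0,\tau_0]$ there is $p>0$, such that the following holds. Suppose the conclusions of Lemma 5 hold. Let $U$ be as in Lemma 5(c), with $\operatorname{vol}(U)\le qs$, and let $T$ be one of its clusters. Then, with probability at least $p$, the result $x$ of a trial satisfies
$$\|x-1_T\|_U^2\le\delta_0^2s\qquad\text{and}\qquad\|x\|^2\le C_2\big(s+\tau\operatorname{vol}(R)\big).\tag{13}$$
Here $\tau_0$ and $C_2$ depend only on $\gamma,\eta,q$, while $p$ depends also on $\tau$.

*Proof.* We use a change of measure. Let $y_i=(x_i-1_T)1_U$. Consider the tilted law $\mathbb P'$ under which
$$g_i=g_i'-C_*s^{-1/2}B^*y_i ,$$
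where the $g_i'$ are independent standard Gaussian vectors. Under $\mathbb P'$, iteration (5) reads
$$x_{i+1}=\operatorname{clip}\big(x_i-\tau w_i+\tau\sqrt s\,Bg_i'\big),\qquad w_i=f(x_i)+C_*BB^*y_i .$$
By Lemma 5(a) and $\|y_i\|^2\le\operatorname{vol}(U)$, there is $C'$ depending only on $C_*$ such that
$$\|w_i\|_O^2+s\,\mathbb E'\|Bg_i'\|_O^2\le C'\operatorname{vol}(O)\qquad\text{for }O\in\{U,R\}.$$

Lemmas 4 and 5(c) give $\langle y_i,w_i\rangle\ge\|y_i\|^2-\delta\operatorname{vol}(U)$. Clipping does not increase the distance from any coordinate to $0$ or to $1$. Hence
$$\mathbb E'\|y_{i+1}\|^2\le(1-2\tau)\,\mathbb E'\|y_i\|^2+(2\tau\delta+C'\tau^2)\operatorname{vol}(U).$$
Take $\tau_0=\min\{1/2,\delta/C'\}$. Since $(1-2\tau)^{n_\tau}\le\delta$, we get
$$\mathbb E'\|y_{n_\tau}\|^2\le3\delta\operatorname{vol}(U)\le\delta_0^2s/4 .$$

Lemma 4 with $U=R$ gives $\langle x_i,f(x_i)\rangle\ge-3C_*\|x_i\|^2$. Also $2|\langle x_i,BB^*y_i\rangle|\le4(\|x_i\|^2+qs)$. Hence
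$$\mathbb E'\|x_{i+1}\|^2\le(1+10C_*\tau)\,\mathbb E'\|x_i\|^2+4C_*\tau qs+C'\tau^2\operatorname{vol}(R).$$
We have $x_0=0$ and $\tau n_\tau\le\frac12\ln(1/\delta)+1$. It follows that
$$\mathbb E'\|x_{n_\tau}\|^2\le\tfrac14C_2\big(s+\tau\operatorname{vol}(R)\big)$$
for some $C_2$ that does not depend on $\tau$. By Markov's inequality, the event $\mathcal G$ in (13) has $\mathbb P'(\mathcal G)\ge1/2$.

It remains to return to the true law $\mathbb P$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P'\|\mathbb P)=\frac{C_*^2}{2s}\sum_{i<n_\tau}\mathbb E'\|B^*y_i\|^2\le2C_*^2qn_\tau .$$
The data processing inequality gives
$$\mathrm{KL}(\mathbb P'\|\mathbb P)\ge\mathbb P'(\mathcal G)\ln\frac1{\mathbb P(\mathcal G)}-\ln2 .$$
Therefore $\mathbb P(\mathcal G)\ge p:=\frac14\exp(-4C_*^2qn_\tau)$. ∎

### A.5. Conclusion of Theorem 1

The complexity was established in §3.6. Part (a) follows from Lemma 3 by induction over the refinements, whatever the random choices are.

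We now fix the constants. Take $\tau_0$ and $C_2$ from Lemma 6 with $q=2$. Choose $\tau_1\le\tau_0$ and $Q\ge2$ so that
$$\frac{8C_0}{\Delta}\sqrt{C_2(1/Q+\tau_1)}\le\frac12 .\tag{14}$$
Let $\tau_2$ be the value of $\tau_0$ for $q=Q$. Each call to Split makes $\lceil c\,p^{-1}\ln M\rceil$ trials, where $p$ comes from Lemma 6 and $c$ is a large constant.

**Proof of (c).** Suppose that at the start of a round of step 1, a cluster $T$ lies in a class $R$ with $\operatorname{vol}(R)>Q\operatorname{vol}(T)$. Consider the scale with $s\le\operatorname{vol}(T)<2s$, and assume (7) for this call. We show that the volume of the class of $T$ at least halves.

If $T\subseteq Z$, then $\operatorname{Seal}(Z)$ contains $T$. By Lemmas 3 and 5(b), its volume is at most $\operatorname{vol}(R)/2$.

Otherwise Lemma 6 applies with $U=T$. With probability at least $1-M^{-c}$, some trial satisfies (13). For that trial, Lemmas 1 and 3 show that $\operatorname{Seal}(\operatorname{Clean}(x))$ contains $T$. By (13) and (14), its volume is at most
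$$\frac{8C_0}{\Delta}\|x\|_1\le\frac{8C_0}{\Delta}\sqrt{\operatorname{vol}(R)}\,\|x\|\le\frac12\operatorname{vol}(R).$$

Since $\operatorname{vol}(V)=2N$, the class of $T$ has volume at most $Q\operatorname{vol}(T)$ after step 1, unless one of these events fails. There may be exponentially many clusters, but we need only one for each vertex: a cluster of least volume containing it, if any exists. By (a), the bound for these at most $M$ clusters implies the bound for all.

**Proof of (b).** Assume that the bound in (c) holds after step 1. Let $T$ and $T'$ be disjoint clusters in the same class $R$, and put $s=\operatorname{vol}(R)/Q$. Both clusters have volume at least $s$. Under (7), Lemma 5(b) gives $\operatorname{vol}(Z)<s$, so neither is contained in $Z$.

Lemma 6 therefore applies with $q=Q$ and $U=T\cup T'$. With probability at least $1-M^{-c}$, some trial satisfies
$$\|1-x\|_T^2+\|x\|_{T'}^2\le\delta_0^2s .$$
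By Lemmas 1 and 3, $\operatorname{Seal}(\operatorname{Clean}(x))$ then contains $T$ and misses $T'$. By (a), it suffices to treat one pair of disjoint clusters for each pair of vertices that lie in disjoint clusters.

Altogether we have used polynomially many events, including all instances of (7). Each fails with conditional probability at most $M^{-c}$. For large $c$, they all hold with probability at least $1-1/M$. ∎

## B. Proof of Theorem 2

The parameters satisfy $0<2\eta<\gamma\le1$. Subsets of different tracks are disjoint. By Theorem 1, it is thus enough to show that every reliable set $T$ is a cluster.

Suppose that $a\in T$ has $\alpha_ad_a^*$ missing edges and $\beta_ad_a^*$ edges leaving $T$. Every observed match inside $T$ is an edge of $G_T$, so $d_a=(1-\alpha_a+\beta_a)d_a^*>0$. Monotonicity in $\alpha_a\le\alpha$ and $\beta_a\le\beta$ gives
$$\frac{\beta_a}{1-\alpha_a+\beta_a}\le\eta,\qquad\frac{\lambda-2\alpha_a}{1-\alpha_a+\beta_a}\ge\gamma .$$
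The first inequality is the first condition of Definition 1.

For the second condition, let $\bar x$ be the $d^*$-weighted mean of $x$ on $T$. Each missing edge satisfies $(x_a-x_b)^2\le2(x_a-\bar x)^2+2(x_b-\bar x)^2$. Therefore
$$\sum_{\text{edges }ab\subseteq T\text{ of }\Gamma}(x_a-x_b)^2\ge\sum_{a\in T}(\lambda-2\alpha_a)d_a^*(x_a-\bar x)^2\ge\gamma\|x-\bar x\|_T^2\ge\gamma\|x-\operatorname{avg}_Tx\|_T^2 .$$
∎

## C. Proof of Theorem 3

We adapt the four-block example of [4]. For large $r$, put
$$c=\Big\lceil\frac{\lambda(r-1)}{2-\lambda}\Big\rceil\le r-1,\qquad d=r-1+c,\qquad b=\min\{c,\lfloor\beta d\rfloor\}.$$
Then $2c/d\ge\lambda$, and $c/d\to\lambda/2<\alpha+\beta$. Hence $c-b\le\alpha d$ for large $r$.

Take four groups $V_1,\dots,V_4$ of $r$ images, with one keypoint per image. In the viewing graph, each group is a clique. Each of the pairs $V_1V_2$, $V_3V_4$, $V_1V_3$ and $V_2V_4$ is joined by $c$ disjoint perfect matchings. The observed matches are all the clique edges, together with $b$ of the perfect matchings for each of the four pairs.

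The first ground truth has tracks $V_1\cup V_2$ and $V_3\cup V_4$. The second has tracks $V_1\cup V_3$ and $V_2\cup V_4$. Under either one, every keypoint has $d$ true matches. Of these, $c-b\le\alpha d$ are missing, and the keypoint has $b\le\beta d$ false matches.

It remains to check the spectral gap of a track. On vectors that are constant on each of its two groups, the combinatorial Laplacian has eigenvalues $0$ and $2c$. Now consider vectors with mean zero on each group. On these, the bipartite adjacency matrix equals the negative of the adjacency matrix of its bipartite complement, so its norm is at most $r-c$. The Laplacian is therefore at least $r+c-(r-c)=2c$ on them. The normalized gap is $2c/d\ge\lambda$, so all four tracks are reliable. ∎
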